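\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{One Factorization for All Concave Losses:\\
Bicriteria Global Guarantees on Random Observation Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex losses make matrix factorization resistant to outliers. However, the scalable solvers are only guaranteed to reach critical points, and the loss must be chosen in advance. In this paper, we give a global guarantee that holds for all such losses at once. The positions of an $m\times n$ matrix ($m\le n$) are observed independently, with any known common probability. The observed values are arbitrary and may depend on the positions. We compute one matrix of rank $\poly(r,\log n)$ whose loss is within a factor $\poly(r,\log n)$ of that of the best rank-$r$ matrix, simultaneously for every nondecreasing concave loss, up to an additive term set by a precision parameter. The time is linear in $n$ plus the number of observations, times a polynomial in $r$, $\log n$ and the number of bits of precision. The rank and the factor do not depend on the size of the entries or on the precision. A variant handles the usual regularizer when the loss is given. For fully observed matrices and approximation factors $C$ between a fixed power of $r\log n$ and $n^{1/14}$, we show that the rank needed to serve all losses is $\Theta(r(\log n/\log C)^2)$. Our polynomials have high degree, so the results are asymptotic.
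\end{abstract}

\section{Introduction}

Matrix factorization fits a partially observed matrix $M$ by a product $UV^\top$ of low rank. It is a standard model in recommender systems and computer vision, where most entries are missing and some of the observed ones are grossly wrong. A single large error can ruin a fit under the $\ell_2$-loss or the $\ell_1$-loss.

Yao and Kwok \cite{yk} therefore used concave losses, such as the Geman, Laplace and log-sum penalties. Their algorithm, RMFNL, has inner iterations whose cost is linear in the number of observations, and its limit points are critical points. In their experiments it is more accurate than the convex-loss methods, and the different concave losses give almost the same results.

This leaves two questions. First, can a scalable algorithm compete with the \emph{global} minimum, without a model for the data? Second, does the loss have to be chosen at all? The approximation algorithms for general losses \cite{swz19,wy} need a fully observed matrix and treat one loss at a time. The recovery guarantees for incomplete, corrupted matrices \cite{cgj} assume an incoherent ground truth and evenly spread outliers.

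In this paper, we answer both questions for random observation patterns, allowing a larger rank and a factor $\poly(r,\log n)$. We compute a single matrix whose observed residuals are dominated, quantile by quantile down to a chosen precision, by those of every rank-$r$ matrix (Theorem~\ref{thm:main}). It is thus approximately optimal for all concave losses together. Nothing is assumed about coherence, conditioning, noise or the placement of outliers. When each row and column has enough observations on average, the output has rank at most $r$ on 99\% of the rows and columns. We also approximate the regularized problem of \cite{yk} (Theorem~\ref{thm:reg}), and show that extra rank cannot be avoided if all losses are to be served (Theorem~\ref{thm:lower}).

The main new tool is a surrogate objective. It is a logarithmic loss in which each row and each column has its own scale, plus a log-determinant term. A row that cannot be fitted yet receives a larger scale and may catch up later. As rows are not discarded during the descent, the guarantee does not deteriorate with the number of iterations.

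\noindent{\bf Notation.}
Throughout, $1\le r\le m\le n$ and $n\ge2$. Logarithms have base 2, and $\log^+z=\log\max(1,z)$. For a matrix $E$, we write $\|E\|$, $\|E\|_F$, $\|E\|_*$ and $\|E\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms, and $\sigma_k(E)$ for the $k$th singular value. The entrywise product is $\odot$. For $t\ge0$,
\[
N(E,t)=\#\{(i,j):|E_{ij}|>t\},\qquad \nnz(E)=N(E,0).
\]
A \emph{rectangle} $Q=I\times J$ has sides $a=|I|$ and $b=|J|$, and $N_Q$ counts only entries in $Q$. The constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute. Time counts operations on real numbers, including roots and logarithms.

\section{Related Work}

\subsection{Robust Matrix Factorization with Nonconvex Loss}

Let $M\in\R^{m\times n}$, and let $W\in\{0,1\}^{m\times n}$ mark its observed entries. The problem studied in \cite{yk} is
\begin{equation}\label{eq:obj}
\min_{U\in\R^{m\times r},\,V\in\R^{n\times r}}
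H_{\phi,\lambda}(U,V)\equiv H_\phi(UV^\top)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),
\end{equation}
where $H_\phi(X)=\sum_{ij}W_{ij}\phi(|M_{ij}-X_{ij}|)$. Examples of $\phi(z)$ are $z/(\theta+z)$ (Geman), $1-e^{-z/\theta}$ (Laplace) and $\ln(1+z/\theta)$ (log-sum), with a scale $\theta>0$. RMFNL extends the majorization minimization method of \cite{lxz} from the $\ell_1$-loss to these losses. Neither analysis compares the limit points with the global minimum.

\subsection{Approximation Algorithms}

For fully observed matrices, Chierichetti et al.\ \cite{cgk} approximate $\ell_p$-losses by fitting a constant fraction of the columns and recursing on the rest. Song, Woodruff and Zhong \cite{swz19} extend this to approximately monotone losses with an approximate triangle inequality. They obtain rank $O(r\log n)$, given a regression solver for the loss. Woodruff and Yasuda \cite{wy} improve the factor for losses of at least linear growth. Algorithm~\ref{alg:main} below is a two-sided form of this recursion.

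At fixed rank, there are approximation schemes for particular losses \cite{ban,ca,abh}. The scheme for the $\ell_0$-loss \cite{ca} also splits the matrix into blocks and gives up on those whose size is small compared with the optimum. All of these results need full observation and a known loss. Serving all concave costs with one solution was proposed for network design by Goel and Estrin \cite{ge}.

\subsection{Matrix Completion}

On arbitrary patterns, low-rank fitting is NP-hard already at rank one \cite{gg}. On random patterns, robust recovery in nearly linear time is known for incoherent matrices with few outliers in every row and column \cite{cgj}.

The work closest to ours is that of Kelner et al.\ \cite{kllst}. They complete 99\% of the rows and columns of a low-rank matrix without incoherence, by alternating spectral steps with the removal of rows and columns. Their noise is measured in Frobenius norm, and their matrix is fixed before sampling. We follow their idea of partial completion.

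We also borrow singular value projection \cite{jmd}, the removal of high-degree rows \cite{kmo}, and the counting of sign patterns of low-rank matrices \cite{saj}. Rescaling rows to limit their leverage appears in \cite{forster,clmmps}, and log-determinant objectives with fitted scales go back to Tyler's estimator \cite{tyler}.

\section{Proposed Algorithm}

\subsection{Use All Losses at Once}

We consider the following losses and patterns.

\begin{assumption}\label{ass:phi}
$\phi$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$.
\end{assumption}

\begin{assumption}\label{ass:w}
The $W_{ij}$ are independent and equal $1$ with a known probability $p\in(0,1]$.
\end{assumption}

Fix a precision $\eta>0$, and put $T=\log(2+\|W\odot M\|_\infty/\eta)$. We look for a matrix $\hat X$ such that
\begin{equation}\label{eq:goal}
N(W\odot(M-\hat X),\Lambda t)\le\Lambda\,N(W\odot(M-X),t)
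\quad\text{whenever }\rank(X)\le r,\ t\ge\eta.
\end{equation}
The competitor $X$ may change with $t$. Unlike a bound in a norm, \eqref{eq:goal} stays informative when some residuals are enormous.

A parameter $\beta\ge2$ trades rank against accuracy. With a sufficiently large absolute constant $c_0$, set
\begin{gather*}
h=\lceil c_0\beta r\log n\rceil,\qquad K=1+\lfloor\log_\beta n\rfloor,\qquad \Lambda=h^{63},\\
\delta=h^{-4},\quad\gamma=h^{-5},\quad\kappa=h^{-22},\quad
\epsilon=h^{-27},\quad\nu=h^{-56},\quad\rho=h^{-61}.
\end{gather*}
Note that $\epsilon=\gamma\kappa$ and $\rho=\gamma\nu$. We have not optimized the exponents.

The algorithm works on rectangles that depend on the data. We therefore need $W$ to behave well on all large rectangles. Call a row of $Q$ \emph{heavy} if it has more than $2pb$ observed entries in $Q$, and a column heavy if it has more than $2pa$. The others are \emph{light}.

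\begin{definition}
A rectangle $Q$ is \emph{regular} if:
\begin{itemize}
\item[(R1)] $|N_Q(W\odot D,t)-pN_Q(D,t)|\le\rho pab$ for all $t\ge0$ and all $D$ of rank at most $2r$;
\item[(R2)] at most $\rho a$ rows and $\rho b$ columns are heavy, and $W-p\mathbf{1}\mathbf{1}^\top$ restricted to the light rows and columns has spectral norm at most $\rho p\sqrt{ab}$.
\end{itemize}
\end{definition}

Let $w=h^{125}/p$ if $p<1$, and $w=1$ if $p=1$. A rectangle with a side shorter than $w$ is \emph{thin}.

\begin{proposition}\label{pr:reg}
Under Assumption~\ref{ass:w}, with probability at least $1-1/n$, every rectangle $Q$, every $D$ of rank at most $2r$ and every $t\ge0$ satisfy
\begin{equation}\label{eq:dev}
|N_Q(W\odot D,t)-\mu|\le\sqrt{\mu s}+s,\qquad
\text{where }\mu=pN_Q(D,t),\ s=h\max(a,b).
\end{equation}
On this event, every rectangle that is not thin is regular.
\end{proposition}

This event does not involve $M$. We assume from now on that it holds.

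\subsection{Constructing the Surrogate}

Fix a regular rectangle $Q$ and restrict all matrices to it. Call $t$ \emph{feasible} if some $X$ of rank at most $r$ has
\begin{equation}\label{eq:feas}
N_Q(W\odot(M-X),t)\le\rho pab.
\end{equation}
Given a feasible $t$, our first task is to fit most observed entries to within $2t/\rho$. We multiply $M$ by $\rho/t$, so that $t$ becomes $\rho$.

The iterate consists of a matrix $L$ of rank at most $r$ and scales $x_i,y_j\in\{1,2,4,\dots\}$. For any matrix $E$, write $\tilde E_{ij}=E_{ij}/(x_iy_j)$. With $B=\tilde L/\sqrt{ab}$, the surrogate is
\[
\Phi=\underbrace{\frac1a\sum_i\log x_i+\frac1b\sum_j\log y_j}_{\Phi_1}
+\underbrace{\frac{2}{\nu pab}\sum_{ij}W_{ij}\log^+|\tilde M_{ij}-\tilde L_{ij}|}_{\Phi_2}
+\underbrace{2\gamma\log\det(I+B^\top B)}_{\Phi_3}.
\]
All three terms are nonnegative. The term $\Phi_2$ resembles the log-sum loss with $\theta$ replaced by $x_iy_j$, and $\Phi_1$ charges for large scales. The term $\Phi_3$ keeps the scaled iterate from concentrating on a few rows or columns, which replaces an incoherence assumption.

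Concentration is measured by \emph{leverage}. The leverage of the $i$th row $B_i$ is
\[
B_i(I+B^\top B)^{-1}B_i^\top=1-[(I+BB^\top)^{-1}]_{ii}.
\]
The leverage of a column is defined through $B^\top$.

\subsection{Optimizing the Surrogate}

\subsubsection{Descent Steps}

Let $F\subseteq Q$. An \emph{$(\alpha,k)$-cover} of $F$ consists of at most $\alpha a$ rows, $\alpha b$ columns and $k$ single entries whose union contains $F$. Lemma~\ref{lem:cover} gives a linear-time routine $\textsc{Cover}(F,\alpha,k)$. It returns a $(9\alpha,9k)$-cover or fails, and it fails only if there is no $(\alpha,k)$-cover.

We also use randomized subspace iteration \cite[Theorem 1]{mm}. With $O(r\log n)$ products of $A$ and $A^\top$ with vectors, and $n\,\poly(r,\log n)$ other operations, it returns a matrix $\mathcal P_r(A)$ of rank at most $r$. With probability at least $0.99$,
\begin{equation}\label{eq:svd}
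\|A-\mathcal P_r(A)\|\le2\sigma_{r+1}(A).
\end{equation}

Algorithm~\ref{alg:fit} has three kinds of moves. Moves A and B only enlarge scales. An attempt at move C has the following steps.
\begin{enumerate}
\item Put $Z_{ij}=(\tilde M_{ij}-\tilde L_{ij})/p$ if $(i,j)$ is observed, its row and column are light, and $|\tilde M_{ij}-\tilde L_{ij}|\le2$. Put $Z_{ij}=0$ otherwise.
\item Compute $\tilde L'=\mathcal P_r(\tilde L+Z)$, and set $L_{ij}\leftarrow x_iy_j\tilde L'_{ij}$.
\item Let $F$ be the set of observed entries with $|\tilde M_{ij}-\tilde L'_{ij}|>1/4$. Run $\textsc{Cover}(F,\gamma,\rho pab)$.
\item Multiply the scales of the rows and columns of the cover by $2^{\lceil\log(28n^3)\rceil}$. Halve every other scale that exceeds $1$.
\end{enumerate}
The attempt is \emph{accepted} if \textsc{Cover} succeeds and $\Phi$ falls by at least $\delta/2$. Otherwise it is undone.

\begin{algorithm}[ht]
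\caption{$\textsc{Fit}(Q,t)$.}\label{alg:fit}
\begin{algorithmic}[1]
\STATE multiply $M$ by $\rho/t$; set $L=0$, $y_j=1$ and $x_i=2^{\lceil\log^+\|W\odot M\|_\infty\rceil}$;
\LOOP
\IF{$N_Q(W\odot(\tilde M-\tilde L),2)>\nu pab$}
\STATE (move A) double every $x_i$;
\ELSIF{the $\lfloor\epsilon a\rfloor$ largest row leverages, or the $\lfloor\epsilon b\rfloor$ largest column leverages, sum to more than $\kappa$}
\STATE (move B) double the scales of those rows, or of those columns;
\ELSIF{at most $\delta a$ rows and at most $\delta b$ columns have scale above $1$}
\RETURN $(t/\rho)L$;
\ELSE
\STATE attempt move C until it is accepted; abort after $\lceil c_0\log(nhT)\rceil$ rejections in a row;
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The next Proposition is the central step. It shows that the descent cannot stall when $t$ is feasible.

\begin{proposition}\label{pr:descent}
Let $Q$ be regular and $t\ge\eta$.
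\begin{itemize}
\item[(i)] Every move lowers $\Phi$ by at least $\epsilon$, so there are at most $(1+T)/\epsilon$ moves.
\item[(ii)] If Algorithm~\ref{alg:fit} returns $L$, then $N_Q(W\odot(M-L),2t/\rho)\le3\delta pab$ in the original units.
\item[(iii)] If $t$ is feasible, every attempt at move C in which \eqref{eq:svd} holds is accepted.
\end{itemize}
\end{proposition}

\subsubsection{From One Threshold to All Thresholds}\label{sec:all}

Run $\textsc{Fit}(Q,t)$ for $t=\eta,2\eta,4\eta,\dots$ until it returns a matrix $L$. This happens at the latest when $t\ge\|W\odot M\|_\infty$. Let $F(u)$ be the set of observed entries of $Q$ with $|M_{ij}-L_{ij}|>u$.

Now take each $k\in\{0,1,2,4,\dots,2^{\lceil2\log n\rceil}\}$ in turn. Use binary search among $0$ and the observed values of $|M_{ij}-L_{ij}|$ to find a value $u_k$ with two properties:
\begin{itemize}
\item $\textsc{Cover}(F(u_k),4r\sqrt\delta,k)$ succeeds;
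\item either $u_k=0$, or the routine fails at the next smaller value.
\end{itemize}
This is possible because the set is empty at the largest value. Delete the rows and columns of all these covers from $Q$, and call the result $Q'$.

\begin{proposition}\label{pr:one}
Let $Q$ be regular, and suppose that no call of \textsc{Fit} aborts at a feasible $t$. Then $Q'$ omits at most a fraction $1/(2\beta K)$ of the rows and of the columns of $Q$. For every $X$ of rank at most $r$ and every $t\ge\eta$,
\[
N_{Q'}(W\odot(M-L),\,21r^2t/\rho)\le(2/\rho)\,N_Q(W\odot(M-X),t).
\]
\end{proposition}

Algorithm~\ref{alg:main} applies this procedure again to what was omitted. It partitions the matrix into \emph{tiles}, which carry fits of rank at most $r$, and a few thin rectangles. The latter have so few observations that they can be interpolated.

\begin{algorithm}[ht]
\caption{Factorization for all losses.}\label{alg:main}
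\begin{algorithmic}[1]
\STATE $J\leftarrow\{1,\dots,n\}$;
\WHILE{$|J|\ge w$}
\STATE $I\leftarrow\{1,\dots,m\}$, $J^*\leftarrow J$;
\WHILE{$|I|\ge w$}
\STATE compute $L$ and $Q'=I'\times J'$ from $Q=I\times J$ as in Section~\ref{sec:all};
\STATE record $(I',L)$; set $I\leftarrow I\setminus I'$ and $J^*\leftarrow J^*\cap J'$;
\ENDWHILE
\STATE for each pair $(I',L)$ just recorded, set $\hat X=L$ on the tile $I'\times J^*$;
\STATE set aside the thin rectangle $I\times J^*$; set $J\leftarrow J\setminus J^*$;
\ENDWHILE
\STATE set aside the thin rectangle $\{1,\dots,m\}\times J$;
\STATE on each rectangle set aside, let $\hat X$ interpolate the observations (Lemma~\ref{lem:interp});
\RETURN $\hat X$ in factored form.
\end{algorithmic}
\end{algorithm}

\subsubsection{Exploiting Sparsity}\label{sec:time}

We store $L$ through its factors and evaluate residuals only at observed positions. The leverages and $\Phi_3$ take $O(nr^2)$ time. As $\tilde L+Z$ is a low-rank matrix plus a sparse one, multiplying it by a vector takes $O(\nnz(W)+nr)$ time. Hence each move or attempt costs $(\nnz(W)+n)\poly(h)$. The same bound holds for finding all the $u_k$.

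\subsection{Global Analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:w}, the following holds with probability at least $1-1/n$ over $W$, for all $M$ and all $\eta>0$. Algorithm~\ref{alg:main} takes $(\nnz(W)+n)\poly(h,T)$ time. With probability at least $1-1/n$ over its own randomness, its output has these properties.
\begin{itemize}
\item[(i)] It satisfies \eqref{eq:goal} with $\Lambda=h^{63}$.
\item[(ii)] For every $X$ of rank at most $r$ and every $t\ge\eta$, counting unobserved entries as well,
\[
N(\hat X-X,2\Lambda t)\le\poly(h)\,\frac{N(W\odot(M-X),t)+n}{p}.
\]
\item[(iii)] Its rank is at most $\poly(h)$. After at most $h^{126}/p$ rows and as many columns are removed, its rank is at most $rK^2$. If $p=1$, then $\rank(\hat X)\le rK^2$ without any removal.
\item[(iv)] If $p=1$ or $pm\ge h^{125}$, it has rank at most $r$ on a submatrix containing a fraction at least $1-1/\beta$ of the rows and of the columns.
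\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:loss}
If \eqref{eq:goal} holds, then for every $\phi$ satisfying Assumption~\ref{ass:phi},
\[
H_\phi(\hat X)\le\Lambda^2\inf_{\rank(X)\le r}H_\phi(X)+\Lambda\,\nnz(W)\,\phi(\eta).
\]
\end{corollary}

For the three losses listed after \eqref{eq:obj}, we have $\phi(\eta)\le\eta/\theta$. Decreasing $\eta$ affects only the running time, and only through $\log(1/\eta)$.

Part (ii) is a prediction guarantee. Suppose that $M$ is any rank-$r$ matrix $X$ plus noise of size at most $t\ge\eta$, and that an adversary then rewrites $\alpha pmn$ observations. Then $\hat X$ is within $2\Lambda t$ of $X$ on all but a fraction $\poly(h)(\alpha+1/(pm))$ of all entries.

When $\phi$ and $\lambda$ are given, we can also treat the regularizer. Here an evaluation of $\phi$ counts as one operation.

\begin{theorem}\label{thm:reg}
Let Assumptions~\ref{ass:phi} and~\ref{ass:w} hold, and let $\lambda>0$. With the time and probability bounds of Theorem~\ref{thm:main}, one can compute $U,V$ with $\poly(h)$ columns such that
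\[
H_{\phi,\lambda}(U,V)\le\poly(h)\big(\mathrm{OPT}+\nnz(W)\phi(\eta)\big),
\]
where $\mathrm{OPT}$ is the global minimum of \eqref{eq:obj}.
\end{theorem}

\section{Lower Bound on the Rank}

On a fully observed matrix, Algorithm~\ref{alg:main} has rank at most $rK^2$. Both factors of $K$ are needed, whatever the running time.

\begin{theorem}\label{thm:lower}
Let $m=n$ and $p=1$. Let $\phi_\theta$ be the Geman loss or the Laplace loss, and let $C\ge\max(2,r\log n)$ be an integer. There are a matrix $M$ and a finite set of scales $\theta$ with the following property. If
\[
H_{\phi_\theta}(\hat X)\le C\inf_{\rank(X)\le r}H_{\phi_\theta}(X)+1
\]
for all these scales, then $\rank(\hat X)\ge r\lfloor\log n/(14\log C)\rfloor^2$.
\end{theorem}

Suppose that $(2r\log n)^c\le C\le n^{1/14}$, where $c$ is a large absolute constant. Taking $\beta=C^{1/252}$ gives $\Lambda^2\le C$ and $K=O(\log n/\log C)$. For any finite set of scales, a small $\eta$ makes the additive term in Corollary~\ref{cor:loss} at most $1$. In this range, the worst-case rank required is therefore $\Theta(r(\log n/\log C)^2)$.

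\section{Conclusion}

We showed that robust matrix factorization on a random pattern has a global bicriteria approximation for arbitrary data, in time nearly linear in the number of observations. One output serves all concave losses, and its rank is optimal up to a constant for fully observed matrices and large approximation factors.

The exponents in our bounds are far too large to give useful numbers at practical sizes, and we report no experiments. The analysis also says nothing about the iterates of RMFNL itself. Reducing the exponents and treating nonuniform patterns remain open.

\appendix
\section{Proofs}

\subsection{Preliminaries}

A finite set of vectors of rank at most $R$ contains a basis of its span in which every member has coefficients in $[-1,1]$. To see this, choose a basis of maximum volume and apply Cramer's rule. We call such a basis \emph{dominant}. It has at most $R$ elements.

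\begin{lemma}\label{lem:trim}
Let $D\in\R^{a\times b}$ have rank at most $R$, and let $N(D,t)\le\alpha^2ab$. Then $|D_{ij}|\le R^2t$ outside at most $R\alpha a$ rows and $R\alpha b$ columns.
\end{lemma}

\begin{proof}
Let $f=\lfloor\alpha a\rfloor+1$ and $g=\lfloor\alpha b\rfloor+1$. Choose disjoint row sets $I_1,\dots,I_f$ in turn, each a dominant basis of the rows not yet chosen. Choose column sets $J_1,\dots,J_g$ likewise. Some sets may be empty. As $fg>\alpha^2ab$, some block $I_k\times J_l$ has no entry above $t$ in magnitude.

Remove $I_1,\dots,I_{f-1}$ and $J_1,\dots,J_{g-1}$. Every remaining row is a combination of the rows in $I_k$, and every remaining column is a combination of the columns in $J_l$. So every remaining entry equals $u^\top D_{I_k\times J_l}v$ with $\|u\|_1,\|v\|_1\le R$.
\end{proof}

\begin{lemma}\label{lem:cover}
In time $O(|F|+a+b)$, one can find a $(9\alpha,9k)$-cover of $F$ or correctly report that it has no $(\alpha,k)$-cover.
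\end{lemma}

\begin{proof}
Give rows weight $1/(\alpha a)$, columns weight $1/(\alpha b)$ and single entries weight $1/k$. If $k=0$, forbid single entries. An $(\alpha,k)$-cover has weight at most $3$. Each element of $F$ belongs to at most three of these sets. For such instances, the algorithm of \cite{be} finds in linear time a cover of at most three times the minimum weight. Return it if its weight is at most $9$, and fail otherwise.
\end{proof}

Consider next a thin rectangle. Applying \eqref{eq:dev} to the all-ones matrix, each of its $a\times b$ subrectangles has at most $2pab+2h\max(a,b)\le4h^{125}(a+b)$ observed entries. So each subrectangle has a row or column with at most $\Delta=8h^{125}$ of them. Remove such rows and columns one at a time, and let each \emph{own} the observed entries removed with it. Every observed entry then has one owner, and no owner has more than $\Delta$ entries. For a row or column $v$, let $F_v$ be its observed entries in the rectangle that it does not own. The sets $F_v$ partition the observed entries.

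Give every row and column $v$ a normalized random sign vector $g_v$ of dimension $O(\Delta^2\log n)$. By Hoeffding's inequality, with probability at least $1-1/(3n)$,
\begin{equation}\label{eq:orth}
|\langle g_v,g_{v'}\rangle|\le1/(4\Delta)\qquad\text{for all }v\ne v'.
\end{equation}

\begin{lemma}\label{lem:interp}
Assume \eqref{eq:orth}. Given values $z$ on the observed entries of a thin rectangle, one can compute in time $(\nnz(W)+n)\poly(h)$ factors $U,V$ with $\poly(h)$ columns such that $UV^\top=z$ on these entries and
\[
\|U\|_F^2+\|V\|_F^2\le O(\Delta)\sum_v\|z_{F_v}\|_2.
\]
\end{lemma}

\begin{proof}
We match $z$ on the entries owned by rows, and $0$ on the entries owned by columns. Concatenating with the symmetric construction then proves the Lemma.

The Gram matrix of at most $\Delta$ of the $g_v$ has unit diagonal and off-diagonal absolute row sums at most $1/4$. For a column $j$, let $e_j$ be the shortest vector with $\langle e_j,g_i\rangle=1$ for all $(i,j)$ owned by $j$. Its coefficients on those $g_i$ are at most $4/3$ in magnitude. Hence $\|e_j\|^2\le4\Delta/3$, and $|\langle e_j,g_i\rangle|\le1/3$ for every other row $i$. So $\pi_{ij}=1-\langle e_j,g_i\rangle$ is zero on entries owned by columns and at least $2/3$ on entries owned by rows.

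Put $\omega_j=\|z_{F_j}\|_2^{1/2}$. For a row $i$, let $f_i$ be the shortest vector with $\langle f_i,g_j\rangle=z_{ij}/(\omega_j\pi_{ij})$ for all $(i,j)$ owned by $i$, where $0/0=0$. Then $\|f_i\|^2\le3\sum_jz_{ij}^2/\omega_j^2$, with the sum over those entries. Take
\[
u_i=f_i\otimes(1,g_i),\qquad v_j=\omega_j\,g_j\otimes(1,-e_j).
\]
The inner product $\langle u_i,v_j\rangle=\omega_j\langle f_i,g_j\rangle\pi_{ij}$ has the required values. Moreover, $\sum_i\|u_i\|^2\le6\sum_j\omega_j^2$ and $\sum_j\|v_j\|^2\le3\Delta\sum_j\omega_j^2$.
\end{proof}

\subsection{Proposition~\ref{pr:reg}}

\begin{proof}
If $p=1$, all deviations vanish and nothing is heavy. Assume $p<1$.

For a fixed $Q$, the set $\{(i,j)\in Q:|D_{ij}|>t\}$ is determined by the signs of the $2ab$ quadratics $\langle u_i,v_j\rangle\pm t$ in $2r(a+b)+1$ variables. Any $k$ quadratics in $d$ variables have at most $(100k)^d$ sign patterns \cite{pr}. There are at most $n^{a+b}$ rectangles with sides $a,b$. Together they give $n^{O(r(a+b))}$ sets. By Bernstein's inequality, one set violates \eqref{eq:dev} with probability at most $2e^{-s/2}$. As $h\ge c_0r\log n$, a union bound over the sets and over $a,b$ proves \eqref{eq:dev}.

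Now let $a,b\ge w$. Then $s\le h^{-124}pab$, and (R1) follows. If $a'$ rows are heavy, apply \eqref{eq:dev} to the all-ones matrix on these rows. With $\mu=pa'b$ we get $\mu\le\sqrt{\mu s}+s$, so $\mu\le3s$ and $a'\le\rho a$. The same holds for columns.

Put $d=p\max(a,b)$. Take any $a'\times b'$ rectangle of light rows and columns. Let $\mu'=pa'b'$ and $s'=h\max(a',b')$, and let $\xi$ be the absolute deviation of its number of observations from $\mu'$. If $\mu'\ge s'$, then $\xi\le2\sqrt{\mu's'}\le2\sqrt{hda'b'}$. Otherwise $\xi\le2s'$, while lightness gives $\xi\le2d\min(a',b')$. The geometric mean of these two bounds is again $2\sqrt{hda'b'}$.

We pass to the spectral norm as in \cite{bn}. A vector with entries $z_1\ge z_2\ge\dots\ge0$ is a sum of indicators of its first $k$ coordinates, with weights $z_k-z_{k+1}$. These weights satisfy
\[
\sum_k(z_k-z_{k+1})\sqrt k\le\sum_kz_k/\sqrt k\le\|z\|_2\sqrt{1+\ln n}.
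\]
Apply this to the positive and negative parts of two unit vectors. The norm in (R2) is then at most $4(1+\ln n)\sqrt{hd}\le4(1+\ln n)h^{-62}p\sqrt{ab}\le\rho p\sqrt{ab}$.
\end{proof}

\subsection{Proposition~\ref{pr:descent}}

\begin{proof}
We work in the rescaled units, where $t=\rho$.

\noindent\textbf{Part (i).}
Enlarging a scale never increases $\Phi_2$ or $\Phi_3$. Move A adds $1$ to $\Phi_1$. It lowers more than $\nu pab$ of the terms $\log^+|\tilde M_{ij}-\tilde L_{ij}|$ by $1$, so $\Phi_2$ falls by at least $2$.

Consider move B on a set $S$ of rows; columns are symmetric. It adds at most $\epsilon$ to $\Phi_1$. With $G=I+B^\top B$, it multiplies $\det G$ by
\[
\det\big(I-\tfrac34G^{-1/2}B_S^\top B_SG^{-1/2}\big)\le e^{-3\kappa/4}\le2^{-\kappa}.
\]
So $\Phi_3$ falls by at least $2\gamma\kappa=2\epsilon$. An accepted move C lowers $\Phi$ by at least $\delta/2\ge\epsilon$. Initially $\Phi_2=\Phi_3=0$ and $\Phi_1\le1+T$, which bounds the number of moves.

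\noindent\textbf{Part (ii).}
A union of rows and columns is the support of a matrix of rank at most $2$. By (R1), the rows and columns with scale above $1$ contain at most $(2\delta+\rho)pab$ observed entries. Elsewhere at most $\nu pab$ observed residuals exceed $2$, since move A does not apply. The total is at most $3\delta pab$.

\noindent\textbf{Part (iii).}
Take $X$ as in \eqref{eq:feas}, and call an observed entry an \emph{outlier} if $|M_{ij}-X_{ij}|>\rho$. Since all scales are at least $1$, the other observed entries have $|\tilde M_{ij}-\tilde X_{ij}|\le\rho$. Tildes refer to the scales before the move.

\emph{Step 1: the error is bounded on most rows and columns.}
Let $D=\tilde X-\tilde L$, which has rank at most $2r$. As move A does not apply, $N_Q(W\odot D,3)\le(\nu+\rho)pab$. By (R1), $N_Q(D,3)\le4\nu ab$. Lemma~\ref{lem:trim} gives $|D_{ij}|\le12r^2$ outside a fraction $4r\sqrt\nu$ of the rows and of the columns. Call these rows and columns \emph{bad}, together with the heavy ones, and call the rest \emph{good}. At most $\epsilon a$ rows and $\epsilon b$ columns are bad. Let $D'$ be $D$ with the bad rows and columns set to zero.

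\emph{Step 2: $Z$ approximates $D'$.}
We claim that
\begin{equation}\label{eq:z}
\|Z-D'\|=O(r^2\sqrt\epsilon)\sqrt{ab}.
\end{equation}
Write $p(Z-D')=(W-p\mathbf1\mathbf1^\top)\odot D'+E$, where $E=pZ-W\odot D'$. Both terms are supported on light rows and columns, and we restrict to these.

A dominant row basis expresses $D'$ as a sum of at most $2r$ matrices $uv^\top$ with $\|u\|_\infty\le1$ and $\|v\|_\infty\le12r^2$. An entrywise product with $uv^\top$ scales rows and columns. So by (R2) the first term has norm at most $24r^3\rho p\sqrt{ab}$.

For $E$, we use that $|A_{ij}|\le A'_{ij}$ for all $i,j$ implies $\|A\|\le\|A'\|$. By (R2), the restriction of $W$ to any $\epsilon a$ rows, or to any $\epsilon b$ columns, has norm at most $(\sqrt\epsilon+\rho)p\sqrt{ab}$. The matrix $E$ is supported on observed entries, which we split into three classes.
\begin{itemize}
\item Entries in a bad row or column have $|E_{ij}|\le2$. They contribute $O(\sqrt\epsilon)p\sqrt{ab}$.
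\item Of the others, at most $2\nu pab$ are outliers or have $|\tilde M_{ij}-\tilde L_{ij}|>2$. There $|E_{ij}|\le14r^2$. At most $2\sqrt\nu a\le\epsilon a$ rows contain more than $\sqrt\nu pb$ such entries, and at most $\epsilon b$ columns contain more than $\sqrt\nu pa$. These rows and columns contribute $O(r^2\sqrt\epsilon)p\sqrt{ab}$. The rest contributes at most $14r^2\sqrt\nu p\sqrt{ab}$, because the norm is at most the geometric mean of the largest absolute row and column sums.
\item The remaining entries have $|E_{ij}|=|\tilde M_{ij}-\tilde X_{ij}|\le\rho$. They contribute at most $2\rho p\sqrt{ab}$.
\end{itemize}
Adding these bounds proves \eqref{eq:z}.

\emph{Step 3: $\tilde L+D'$ is close to rank $r$.}
Let $Y=B+D'/\sqrt{ab}$, so that $\|Y-B\|\le12r^2$. Write $Y=Y_g+Y_b$ and $B=B_g+B_b$ for the parts supported on the good and the bad rows. Then $Y_b=B_b$. As move B does not apply, the bad rows have total leverage at most $\kappa$. Hence $B_b^\top B_b\preceq\kappa(I+B^\top B)$, and every unit vector $z$ satisfies
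\[
\|Y_bz\|\le\sqrt\kappa\,(1+\|Bz\|)\le\sqrt\kappa\,(13r^2+\|Yz\|).
\]
Thus $\|Yz\|\le2\|Y_gz\|+26r^2\sqrt\kappa$. The min--max formula for singular values gives
\[
\sigma_{r+1}(Y)\le2\sigma_{r+1}(Y_g)+26r^2\sqrt\kappa.
\]
Since $B_g^\top B_g\preceq B^\top B$, the column leverages of $B_g$ are at most those of $B$. So the same argument applies to $Y_g^\top$, $B_g^\top$ and the bad columns. Once the bad columns of $Y_g$ are set to zero, only a submatrix of $\tilde X/\sqrt{ab}$ remains, and its rank is at most $r$. Therefore $\sigma_{r+1}(Y_g)\le26r^2\sqrt\kappa$ and $\sigma_{r+1}(Y)\le78r^2\sqrt\kappa$.

Combining this with \eqref{eq:svd}, \eqref{eq:z} and $\epsilon\le\kappa$, we obtain
\begin{equation}\label{eq:new}
\|\tilde L'-\tilde L-D'\|\le2\sigma_{r+1}(\tilde L+D')+3\|Z-D'\|=O(r^2\sqrt\kappa)\sqrt{ab}.
\end{equation}
In particular,
\begin{equation}\label{eq:jump}
\|\tilde L'-\tilde L\|_\infty\le\|\tilde L'-\tilde L\|\le13r^2\sqrt{ab}\le13n^3.
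\end{equation}

\emph{Step 4: the cover exists.}
On the good rows and columns, the matrix in \eqref{eq:new} equals $\tilde L'-\tilde X$. It has rank at most $2r$ there, so its squared Frobenius norm is $O(r^5\kappa)ab$. Hence only $O(r^9\kappa)ab$ of these entries exceed $1/(32r^2)$ in magnitude. By Lemma~\ref{lem:trim}, $|\tilde L'_{ij}-\tilde X_{ij}|\le1/8$ outside a fraction
\[
\epsilon+O(r^{11/2}\sqrt\kappa)\le\gamma
\]
of the rows and of the columns of $Q$. Outside these, every entry of $F$ is an outlier. So $F$ has a $(\gamma,\rho pab)$-cover, and \textsc{Cover} succeeds.

\emph{Step 5: the surrogate decreases.}
The algorithm has not stopped, so more than a fraction $\delta$ of the rows, or of the columns, have scale above $1$. The cover uses at most a fraction $9\gamma$ of each. Thus $\Phi_1$ changes by at most $-\delta+O(\gamma\log n)$.

Let $e$ be the old absolute scaled residual of an observed entry. By \eqref{eq:jump}, its residual after the update of $L$ is at most $14n^3\max(1,e)$ in the old scales. There are three cases.
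\begin{itemize}
\item If its row or column is in the cover, then $x_iy_j$ grows by a factor at least $14n^3$. Its $\log^+$ term does not increase.
\item If it is not in $F$, its new scaled residual is at most $4\cdot\frac14=1$. Its $\log^+$ term is zero.
\item Otherwise it is one of at most $9\rho pab$ single entries of the cover. Its $\log^+$ term grows by at most $\log(56n^3)$.
\end{itemize}
So $\Phi_2$ grows by at most $O((\rho/\nu)\log n)=O(\gamma\log n)$.

Finally, the new $B$ has rank at most $r$. By \eqref{eq:jump}, its $k$th singular value is at most $4(\sigma_k(B)+13r^2)$. Each of the $r$ factors $1+\sigma_k^2$ of the determinant is therefore multiplied by at most $O(r^4)$, and $\Phi_3$ grows by at most $O(\gamma r\log n)$.

The total change is at most $-\delta+O(\gamma r\log n)$. As $\gamma=\delta/h$, this is at most $-\delta/2$.
\end{proof}

\subsection{Proposition~\ref{pr:one}}

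\begin{proof}
There are at most $2\log n+3$ covers. Each deletes a fraction at most $36r\sqrt\delta=36r/h^2$ of the rows and of the columns. Since $K\le2\log n$, the total is at most $1/(2\beta K)$.

Fix $X$ and $t\ge\eta$, and let $k=N_Q(W\odot(M-X),t)$. By (R1), $Q$ has at most $2pab$ observed entries. So the claim is immediate if $k>\rho pab$.

Suppose that $k\le\rho pab$. Then $t$ and all larger values are feasible, so $L$ was returned at a threshold at most $2t$. Proposition~\ref{pr:descent}(ii) gives $N_Q(W\odot(M-L),4t/\rho)\le3\delta pab$. By the triangle inequality and (R1),
\begin{equation}\label{eq:close}
N_Q(L-X,5t/\rho)\le(3\delta+2\rho)ab\le4\delta ab.
\end{equation}
By Lemma~\ref{lem:trim}, $|L_{ij}-X_{ij}|\le20r^2t/\rho$ outside a fraction $4r\sqrt\delta$ of the rows and of the columns. With $u=21r^2t/\rho$, the set $F(u)$ therefore has a $(4r\sqrt\delta,k)$-cover.

Let $k'$ be the smallest value tried that is at least $k$, so $k'\le2k$. If $u<u_{k'}$, then $F(u)$ contains a set on which \textsc{Cover} failed with parameter $k'$. This contradicts the existence of the cover. Hence $u_{k'}\le u$, and $F(u)\cap Q'$ has at most $9k'\le18k\le2k/\rho$ elements.
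\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
The bound on the deleted fraction in Proposition~\ref{pr:one} holds in every run. We use only the weaker bound $1/(\beta K)$. Each inner round divides $|I|$ by at least $\beta$, so an inner loop has at most $K$ rounds. It follows that $|J\setminus J^*|\le|J|/\beta$, so there are at most $K$ outer rounds. The matrix is thus partitioned into at most $K^2$ tiles and $K+1$ rectangles set aside.

Each tile needs $O(T)$ calls of \textsc{Fit}, and each call makes $O(T/\epsilon)$ moves. Section~\ref{sec:time} and Lemma~\ref{lem:interp} now give the running time. At a feasible threshold, each attempt at move C is accepted with probability at least $0.99$, conditionally on the past. There are $\poly(h,T)$ moves in all. So with probability at least $1-1/(3n)$, no call aborts at a feasible threshold. We assume this and \eqref{eq:orth}.

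\noindent\textbf{Part (i).}
The observed residuals vanish on the rectangles set aside. Sum Proposition~\ref{pr:one} over the tiles, and note that $21r^2/\rho\le\Lambda$ and $2K^2/\rho\le\Lambda$.

\noindent\textbf{Part (ii).}
Let $k=N(W\odot(M-X),t)$. By (i), $N(W\odot(\hat X-X),2\Lambda t)\le(\Lambda+1)k$. On a tile $Q$, the matrix $D=\hat X-X$ has rank at most $2r$. Using $\sqrt{\mu s}\le(\mu+s)/2$ in \eqref{eq:dev} gives
\[
pN_Q(D,2\Lambda t)\le2N_Q(W\odot D,2\Lambda t)+3hn.
\]
Sum this over the tiles. The other rectangles contain at most $(K+1)wn$ entries.

\noindent\textbf{Parts (iii) and (iv).}
The rank of $\hat X$ is at most the sum of the ranks of its pieces. A tile contributes at most $r$, and a rectangle set aside contributes $\poly(h)$. The latter rectangles lie in at most $Kw$ rows and $w$ columns, and they are empty when $p=1$. If $m\ge w$, the first tile is the submatrix required in (iv).
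\end{proof}

\subsection{Corollary~\ref{cor:loss}}

\begin{proof}
Let $e_1\ge e_2\ge\cdots$ and $\hat e_1\ge\hat e_2\ge\cdots$ be the absolute observed residuals of $X$ and $\hat X$. Apply \eqref{eq:goal} with $t=\max(\eta,e_{\lceil i/\Lambda\rceil})$. At most $\Lambda(\lceil i/\Lambda\rceil-1)<i$ residuals of $\hat X$ exceed $\Lambda t$, so $\hat e_i\le\Lambda t$. Concavity gives $\phi(\Lambda t)\le\Lambda\phi(t)$. Hence $\phi(\hat e_i)\le\Lambda\phi(\eta)+\Lambda\phi(e_{\lceil i/\Lambda\rceil})$. Summing over $i$ uses each $e_j$ at most $\Lambda$ times.
\end{proof}

\subsection{Theorem~\ref{thm:reg}}

\begin{proof}
We first add a step to the procedure of Section~\ref{sec:all}. Let $q$ be the smallest number with $N_Q(L,q)\le h^{-3}ab$. We shrink $Q'$ so that
\begin{equation}\label{eq:flat}
|L_{ij}|\le h^2q\quad\text{on }Q'.
\end{equation}
Sample $h$ rows and $h$ columns of $Q$ independently and uniformly. Keep a row of $L$ if it is a combination of the sampled rows with coefficient norm at most $\sqrt r$, and do the same for columns. This is tested from the factors in $n\,\poly(h)$ time.

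Among $h+1$ rows, at most $r$ belong to a dominant basis. By symmetry, the expected fraction of rows lost is at most $r/(h+1)$. The sampled $h\times h$ block has an entry above $q$ in magnitude with probability at most $1/h$. So with probability at least $1/2$, at most a fraction $10r/h\le1/(2\beta K)$ of the rows and of the columns is lost, and the block is bounded by $q$. Each kept entry is then at most $\sqrt r\cdot hq\cdot\sqrt r\le h^2q$ in magnitude.

Repeat this $O(\log n)$ times. Among the trials that lose at most that fraction, use the one whose block has the smallest maximum norm; if there is none, leave $Q'$ unchanged. Then \eqref{eq:flat} holds for all tiles with probability at least $1-1/(3n)$. The total deleted fraction is at most $1/(\beta K)$, so the proof of Theorem~\ref{thm:main} still applies.

Let $(U^*,V^*)$ minimize \eqref{eq:obj}. Put $X=U^*V^{*\top}$ and $\Gamma=\mathrm{OPT}+\nnz(W)\phi(\eta)$. We factor each piece of the partition separately, pad the factors with zero rows, and concatenate them. The costs of the pieces add, so it suffices to bound each by $\poly(h)\Gamma$.

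\emph{Tiles.}
We use either a balanced factorization of $L$ on the tile or the zero matrix, whichever costs less. The first costs the loss of $L$ on the tile, plus $\lambda$ times its nuclear norm there. That loss is at most $\poly(h)\Gamma$ by Corollary~\ref{cor:loss}. If $q=0$, then $L$ vanishes on the tile and we are done. Otherwise more than $h^{-3}ab$ entries of $Q$ have $|L_{ij}|\ge q$.

Suppose that at least half of them have $|X_{ij}|\ge q/2$. Then $\|X\|_*\ge\|X\|_F\ge q\sqrt{ab}/\poly(h)$. By \eqref{eq:flat}, the nuclear norm of $L$ on the tile is at most $h^2q\sqrt{rab}$. Since $\lambda\|X\|_*\le\mathrm{OPT}$, the first choice costs $\poly(h)\Gamma$.

In the remaining case, $N_Q(L-X,q/2)>4\delta ab$. So \eqref{eq:close} fails at $t=\rho q/10$. This means that $t<\eta$, or that $X$ has more than $\rho pab$ observed residuals above $t$ in $Q$. As $pab\le2\,\nnz(W)$ by (R1), both cases give $pab\,\phi(t)\le\poly(h)\Gamma$. By subadditivity of $\phi$, the zero matrix costs at most the loss of $L$ plus $2pab\,\phi(h^2q)$. This is $\poly(h)\Gamma$ by concavity.

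\emph{Rectangles set aside.}
For each row or column $v$, choose $S\subseteq F_v$ to minimize
\begin{equation}\label{eq:star}
2\lambda\|M_S\|_2+\sum_{e\in F_v\setminus S}\phi(|M_e|).
\end{equation}
Since $2\|M_S\|_2=\inf_{z>0}(z+\|M_S\|_2^2/z)$, some minimizer is an initial segment of the entries sorted by $M_e^2/\phi(|M_e|)$. Here entries with $\phi(|M_e|)=0$ can be left out. A minimizer is thus found by sorting. Use Lemma~\ref{lem:interp} to interpolate $M$ on the chosen sets and $0$ on the other observed entries. The cost is $O(\Delta)$ times the sum of the minima of \eqref{eq:star}.

To bound that sum, take $S=\{e\in F_v:|X_e|\ge|M_e|/2\}$. Outside $S$, we have $\phi(|M_e|)\le2\phi(|M_e-X_e|)$. Let $s_v$ be the squared norm of the row of $U^*$ or $V^*$ that corresponds to $v$, and let $o(e)$ be the owner of $e$. Then
\[
\|M_S\|_2\le2\|X_S\|_2\le2\Big(s_v\sum_{e\in F_v}s_{o(e)}\Big)^{1/2}\le s_v+\sum_{e\in F_v}s_{o(e)}.
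\]
Summed over $v$, the right side is at most $(1+\Delta)(\|U^*\|_F^2+\|V^*\|_F^2)$. The sum of the minima is therefore $O(\Delta)\,\mathrm{OPT}$.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}

\begin{proof}
Let $d=\lfloor\log n/(14\log C)\rfloor$, and assume $d\ge1$. Note that $rd\le C$. Put $A=C^{12}$ and $\zeta=n^{-4}$.

A \emph{type} is a triple $(k,l,u)$ with $1\le k,l\le d$ and $1\le u\le r$. Create $A^k$ rows and $A^l$ columns of type $(k,l,u)$. This uses at most $2rdA^d\le C^{14d}\le n$ rows and as many columns; any others are zero. Set $M_{ij}=\zeta^{k+l}$ if row $i$ and column $j$ both have type $(k,l,u)$, and $M_{ij}=0$ otherwise.

An entry with row type $(k,l,u)$ and column type $(k',l',u')$ has \emph{level} $k+l'$. There are $(rd^2)^2\le C^4$ pairs of types, and a pair of level $s$ contains $A^s$ entries.

For $2\le s\le2d$, let $X_s$ take the value $\zeta^{k+l'}$ if $k+l=k'+l'=s$ and $u=u'$, and $0$ otherwise. Its rank is at most $r$. It agrees with $M$ at level $s$, and differs from $M$ by at most $\zeta^{s+1}$ at higher levels. At most $C^4A^{s-1}$ entries have a lower level. Take $\theta_s=n^2\zeta^{s+1}$. Since $\phi_\theta(z)\le\min(1,z/\theta)$,
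\[
H_{\phi_{\theta_s}}(X_s)\le C^4A^{s-1}+1.
\]
The hypothesis gives $H_{\phi_{\theta_s}}(\hat X)\le3C^5A^{s-1}$. As $\phi_\theta(z)\ge1/2$ for $z\ge\theta$, it follows that $N(M-\hat X,\theta_s)\le6C^5A^{s-1}$.

Choose one row and one column of every type, independently and uniformly. A chosen entry of level $s$ has error above $\theta_s$ with probability at most $6C^5/A$. Summing over all pairs of types gives at most $6C^9/A<1$. So for some choice, no chosen entry has an error above the threshold of its level.

In the chosen submatrix, divide the row of type $(k,l,u)$ by $\zeta^k$ and the column of that type by $\zeta^l$. This turns $M$ into the identity of order $rd^2\le n$. It turns $\hat X$ into a matrix within $n^2\zeta=n^{-2}$ of the identity in every entry. Such a matrix is strictly diagonally dominant, so $\rank(\hat X)\ge rd^2$.
\end{proof}

\end{document}
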